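# An $L\log L$ Law for the Linear Regions of Deep ReLU Networks Initialized on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network of fixed width with independent symmetric weights becomes the zero function once it is deep enough. The Stiefel initialization of Lee, Kim and Choi avoids this with orthogonal weights that fix the all-ones vector, but it also makes late layers almost linear. This work determines how much nonlinearity those layers still contribute. For every width $n\ge3$, the number of linear regions at depth $L$, divided by $L\log L$, converges in mean to $n\kappa_{n-2}$. Here $\kappa_k$ is the cell intensity of the overlay of all Voronoi diagrams formed while a Poisson process in $\mathbb R^k$ is inserted point by point. The limit is $6$ at width three and $88$ at width four. On a compact convex set of inputs of dimension $j\le n-2$, with constant positive mean and outside an explicit cone, the expected count has order $L^{j/(n-2)}$.

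**Keywords:** Weight initialization, Stiefel manifold, ReLU network, Linear regions, Poisson–Voronoi diagram

## 1. Introduction

A ReLU network computes a piecewise linear function, and the number of pieces is a standard measure of what depth adds to it. With carefully chosen weights, this number grows exponentially in the depth [3]. With random weights and a fixed width, depth can have the opposite effect, because the network eventually dies [2].

Lee, Kim and Choi [1] address dying ReLU by sampling each weight matrix from the semi-orthogonal matrices that are maximally aligned with the all-ones vector. In their analysis, the ratio $\alpha$ of the mean of the pre-activations to their standard deviation increases with depth, so that ReLU approaches the identity. This leaves a natural question open. If late layers rarely switch a neuron off, do they still create linear regions, and at what rate?

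Three answers are plausible at width $n$ and depth $L$. The count could stay bounded, since the layers become linear. It could have order $L^{n-1}$, as for one bias-free layer with $nL$ neurons. It could also be exponential, since the network never dies. None of these is correct. The contributions of this paper are the following.

1. We prove that the number $R_L$ of linear regions satisfies $R_L/(L\log L)\to n\kappa_{n-2}$ in mean, for every $n\ge3$ (Theorem 1). The order of growth does not depend on the width.
2. We show that the regions converge locally, in the sense of their counts on small cubes, to an overlay of Poisson–Voronoi diagrams (Proposition 2).
3. We obtain matching bounds of order $L^{j/(n-2)}$ on $j$-dimensional sets of inputs (Theorem 2).
4. We compute $\kappa_1=2$ and $\kappa_2=22$ (Theorem 3).

### Notations

The width $n\ge3$ is fixed, and $k=n-2$. Let $\xi=\mathbf 1_n/\sqrt n$ and $E=\xi^\perp$. The unit sphere $S$ of $E$ has dimension $k$ and area $\omega$. The Euclidean norm is $|\cdot|$, and $\angle(u,s)$ is the angle between two vectors. For $u\in S$, the tangent hyperplane at $u$ is $H_u=\{s\in E:\langle u,s\rangle=1\}$, and $P_u$ is the orthogonal projection of $E$ onto $u^\perp$. We use the length scale
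$$r_L=\Big(\frac{\omega}{nL}\Big)^{1/k}.$$
Positive constants $c,C$ may change from line to line. They depend only on $n$, on the parameter $\Lambda$ of Section 5, and on any subscripts.

## 2. Preliminaries

### 2.1. Basic Concepts

By [1, Lemma 1], the square matrices used in the Stiefel initialization form the group
$$\widetilde{\mathcal O}_{n,n}=\{W: WW^T=I,\ W\xi=\xi\},$$
and [1, Algorithm 1] samples its Haar measure. Let $W^{(1)},W^{(2)},\dots$ be independent samples. With zero biases, the network is
$$y^{(\ell)}=W^{(\ell)}x^{(\ell-1)},\qquad x^{(\ell)}=\operatorname{ReLU}(y^{(\ell)}),\qquad x^{(0)}\in\mathbb R^n .$$

Neuron $(\ell,a)$ is *off* if $y^{(\ell)}_a\le0$. The *pattern* of an input is the set of its off neurons in layers $1,\dots,L$. The inputs with a given pattern satisfy a system of linear inequalities, so they form a convex cone. A *region* is such a cone with nonempty interior, and $R_L$ is the number of regions. Proposition 1 shows that different regions carry different linear maps.

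A first layer with more than $n$ inputs, as in the experiments of [1], maps onto $\mathbb R^n$. It therefore gives the same $R_L$.

### 2.2. Prior Works

Hanin and Rolnick [4, 5] bounded the expected number of regions of random networks. Under density and gradient assumptions, their bound per unit volume in dimension $d$ is $(T\cdot\#\text{neurons})^d/d!$ for a constant $T$. They argue heuristically that it is sharp for wide networks. The present weights have no density, so their theorem does not apply.

Kogan, Jananthan and Kepner [6] and Özkan and Hirsch [7] study Gaussian networks at fixed depth as the widths grow. Özkan and Hirsch [8] also give large-deviation bounds for region growth in a random piecewise linear model. We know of no earlier law of large numbers for the region count of a standard or Stiefel initialization at fixed width and growing depth. Regions are not considered in [1].

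Several ideas used below come from elsewhere. ReLU layers are described by cones, and by projections onto them, in [9, 10]. Rescaling a random polytope near a sphere to obtain a Poisson model is standard in stochastic geometry [13]. The overlay of incrementally built Voronoi diagrams was studied by Kaplan, Ramos and Sharir [11] and by Har-Peled and Raichel [12], whose "candidate sets" are our record sets. For $m$ arbitrary planar sites inserted in random order, they bound its expected size by $O(m\log m)$. Our logarithm has another origin. For uniform sites the overlay has linear size, and the network stacks about $\log L$ sheets over each point of the sphere.

## 3. Methodology

### 3.1. Layers as Random Simplices

The products $U_\ell=W^{(\ell)}\cdots W^{(1)}$ are again independent and Haar distributed. Let $\mathcal F_\ell$ be generated by $U_1,\dots,U_\ell$. In the variables $z_\ell=U_\ell^Tx^{(\ell)}$, with $z_0=x^{(0)}$,
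$$y^{(\ell)}=U_\ell z_{\ell-1},\qquad z_\ell=U_\ell^T\operatorname{ReLU}(U_\ell z_{\ell-1}).\tag{1}$$
Row $a$ of $U_\ell$ has the form $(\xi-\sqrt{n-1}\,u_{\ell,a})/\sqrt n$ with $u_{\ell,a}\in S$. We call $u_{\ell,a}$ the *site* of the neuron, and often identify the two. Each site is uniform on $S$. Orthogonality gives $\langle u_{\ell,a},u_{\ell,b}\rangle=-1/(n-1)$ for $a\ne b$, so the sites of a layer form a regular simplex.

Write a vector with positive mean as $z=m(\xi+s/\sqrt{n-1})$, where $m>0$ and $s\in E$. The neuron with site $u$ has pre-activation $m(1-\langle u,s\rangle)/\sqrt n$. Hence
$$u\text{ is off at }s\iff\langle u,s\rangle\ge1.\tag{2}$$
The step (1) is positively homogeneous and does not decrease $m$, so it induces a map $T_\ell:E\to E$. Put $G_\ell=T_\ell\circ\cdots\circ T_1$.

For $B\subset E$, let $N_L(B)$ be the number of patterns attained on $B$. For convex $B$, let $N_L^\circ(B)$ count only those attained on a set with nonempty interior relative to the affine hull of $B$.

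### 3.2. The Poisson–Voronoi Overlay

A point that has just switched off the site $v$ lies in $H_v$. For $s\in H_v$ and any site $v'$,
$$\langle v',s\rangle-1=\tfrac12\big(|s-v|^2-|s-v'|^2\big).\tag{3}$$
Thus the next neuron to switch off is the next one whose site is at least as close to $s$ as $v$ is. This suggests the following model.

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^k\times(0,1]$, with the last coordinate read as time. A point $(p,t)\in\Pi$ is a *record* for $x\in\mathbb R^k$ if no earlier point is strictly closer to $x$. For $1\le j\le k$ and $K\ge1$, let
$$Q=[0,K]^j\times\{0\}^{k-j},$$
and let $M_j(K)$ be the number of distinct record sets of points of $Q$. Define
$$\kappa_k=\lim_{K\to\infty}K^{-k}\,\mathbb E M_k(K).\tag{4}$$
The limit exists and equals the infimum, because stationarity gives $\mathbb EM_k(K)\le\lceil K/K_0\rceil^k\,\mathbb EM_k(K_0)$. We show below that $0<\kappa_k<\infty$.

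Let $M_j(K;q,T)$ be the corresponding count when the points later than $T$ are deleted and a point $q$ is added at time $0$.

## 4. Theoretical properties

### 4.1. Structure of the Layer Maps

For $|s|\ge1$, define $\theta(s)=\arccos(1/|s|)$. By (2), the site $u$ is off at $s$ exactly when $\angle(u,s)\le\theta(s)$. On $H_u$ we have $\theta(s)=\angle(u,s)=\arctan|s-u|$, so $\theta$ is $1$-Lipschitz there.

Two sites of one layer make the angle $\frac\pi2+\arcsin\frac1{n-1}$. Hence at most one of them is off when $\theta(s)\le\pi/4$.

**Lemma 1.** *Let $T$ be a layer map and $G$ a composition of layer maps.*

*(i) $|T(s)|\le\min(|s|,n-1)$. If no site is off at $s$, then $T(s)=s$. If $u$ is off, then $T(s)\in H_u$.*

*(ii) $G$ fixes the closed unit ball pointwise and is $\sqrt n$-Lipschitz.*

*(iii) If $u$ is the only off site and $h=\langle u,s\rangle-1$, then*
$$T(s)=\frac{s-\frac hn(n-1)u}{1+h/n}=u+\frac{P_us}{1+h/n}.\tag{5}$$
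*This is the central projection onto $H_u$ with centre $-(n-1)u$. Moreover,*
$$\sin\angle(u,s)\le\tan\theta(T(s))\le|s|\sin\angle(u,s).\tag{6}$$

*Proof.* (i) We have $|z|^2/m^2=1+|s|^2/(n-1)$. The step (1) does not increase $|z|$ or decrease $m$. Its output has nonnegative coordinates in the basis of rows of $U_\ell$, so it satisfies $|z|\le\sqrt n\,m$. The output is orthogonal to every off row, and it equals the input if no coordinate is negative.

(ii) No pre-activation is negative when $|s|\le1$, so such points are fixed. Now take inputs $\xi+s/\sqrt{n-1}$ and $\xi+s'/\sqrt{n-1}$, with outputs $m\xi+v$ and $m'\xi+v'$, where $v,v'\in E$. Then $m,m'\ge1$ and $|v'|\le\sqrt{n-1}\,m'$. Since (1) is $1$-Lipschitz,
$$\Big|\frac vm-\frac{v'}{m'}\Big|\le|v-v'|+\sqrt{n-1}\,|m-m'|\le\sqrt n\,\frac{|s-s'|}{\sqrt{n-1}}.$$
Multiplying by $\sqrt{n-1}$ gives the claim.

(iii) The step (1) adds $\frac{mh}{n}(\xi-\sqrt{n-1}\,u)$ to $z$, which gives (5). Then (6) follows from $1\le1+h/n\le|s|$. ∎

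In particular, a trajectory that starts in $\{|s|\ge1\}$ stays there, and $\theta$ does not increase along it.

**Proposition 1.** *Almost surely, the map $x^{(0)}\mapsto x^{(L)}$ is given by different matrices on different regions.*

*Proof.* The matrix of a pattern is $D_LW^{(L)}\cdots D_1W^{(1)}$, with diagonal zero-one matrices $D_\ell$. If $D_1=0$, then every neuron is off and the matrix is zero. Otherwise all later pre-activation vectors have positive sum, so every $D_\ell$ is nonzero.

A row $w$ of $W^{(\ell)}$ is uniform on a $k$-sphere that meets each linear hyperplane in a null set. So $w^TA\neq0$ almost surely for any nonzero matrix $A$ determined by earlier layers.

By induction on $\ell$, the products with all $D_i\ne0$ are nonzero and pairwise distinct. Indeed, if two sequences have different $D_\ell$, some row vanishes in exactly one of the products. If they have the same $D_\ell$, take $A$ to be the difference of the preceding products. ∎

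### 4.2. Stability of the Overlay

**Lemma 2.** *We have $\mathbb EM_j(K)\ge cK^j$. For fixed $K$, the count $M_j(K)$ is almost surely finite, and*
$$\mathbb P\big(M_j(K;q,T)\ne M_j(K)\big)\to0\qquad\text{as }|q|\to\infty,\ T\to1 .$$

*Proof.* Place unit balls at the points of $3\mathbb Z^k\cap Q$. If such a ball contains a Poisson point, then it contains the last record of its centre. The centres of occupied balls therefore have distinct record sets, which proves the first claim.

Call a Poisson point *undecided* if it is a record for some but not all points of $Q$. The count depends only on the status of the undecided points.

If $(p,t)$ is undecided, then $|p|$ is within $2\operatorname{diam}Q$ of the distance from $0$ to the earlier points. With or without $q$, that distance is at most the distance $\rho_t$ from $0$ to the points of $\Pi$ before time $t$. By the Mecke formula [14], the expected number of undecided points with times in an interval $J$ is at most
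$$C_K\int_J(1+\mathbb E\rho_t^{k-1})\,dt\le C_K\int_Jt^{-1+1/k}\,dt.$$
This proves finiteness.

Fix a small $t_0$. Except with probability $C_K(t_0^{1/k}+1-T^{1/k})$, neither model has an undecided point outside $(t_0,T]$. If also $|q|>\rho_{t_0}+2\operatorname{diam}Q$, then $q$ affects no record status on $Q$ after time $t_0$, and the two counts agree. Let $|q|\to\infty$ and $T\to1$, and then let $t_0\to0$. ∎

## 5. Statistical properties

Fix $\Lambda\ge n$. A convex set $B\subset E$ is *admissible* if $1\le|s|\le\Lambda$ on $B$ and $\theta$ is $\Lambda$-Lipschitz on $B$. Every convex subset of $H_u\cap\{|s|\le n\}$ is admissible. We take $\Lambda=n$ except in Theorem 2.

### 5.1. Propagation of a Single Input

**Lemma 3.** *Let $1\le|s|\le\Lambda$ and $\theta_\ell=\theta(G_\ell(s))$. Let $I_\ell$ indicate that some neuron of layer $\ell+1$ is off. Then, for $\delta>0$:*

*(i) $\mathbb P(\theta_L>\delta)\le C(r_L/\delta)^k$;*

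*(ii) $\mathbb E\exp\big(c\,r_L\sum_{\ell<L}\theta_\ell^{k-1}\big)\le C$;*

*(iii) $\mathbb E\sum_{\ell\ge0}\theta_\ell^2I_\ell\le C\theta_0^2$;*

*(iv) if $\delta<\theta_0\le\pi/4$, then $\mathbb P(\theta_L\le\delta)\le C(\delta/r_L)^k$.*

*Proof.* Suppose that $u_{\ell+1,1}$ makes an angle at most $\theta_\ell/(2\Lambda)$ with $G_\ell(s)$. This angle is less than $\arcsin\frac1{n-1}$, so no other site of the layer is off, and (6) gives $\theta_{\ell+1}\le\theta_\ell/2$. The event has conditional probability at least $c\theta_\ell^k$.

Therefore $\nu(\delta)=\#\{\ell:\delta<\theta_\ell\le2\delta\}$ satisfies $\mathbb P(\nu(\delta)>m)\le e^{-cm\delta^k}$. It vanishes for $\delta\ge\pi/2$. Hence
$$\mathbb E\exp\big(c\,\delta^k\nu(\delta)\big)\le C,\qquad\mathbb E\nu(\delta)\le C\delta^{-k}.\tag{7}$$

(i) If $\theta_L>\delta$, then $\sum_{i\ge0}\nu(2^i\delta)>L$. Apply Markov's inequality.

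(ii) With $r=r_L$, separate the terms with $\theta_\ell\le r$ to get
$$r\sum_{\ell<L}\theta_\ell^{k-1}\le C+2^k\sum_{i\ge0}2^{-i-1}(2^ir)^k\nu(2^ir).$$
The weights $2^{-i-1}$ sum to one, so convexity of the exponential and (7) give the claim.

(iii) We have $\mathbb E[I_\ell\mid\mathcal F_\ell]\le C\theta_\ell^k$. The expectation is thus at most $C\sum_{i\ge1}(2^{-i}\theta_0)^{k+2}\,\mathbb E\nu(2^{-i}\theta_0)\le C\theta_0^2$.

(iv) By (6), the layer that first brings $\theta$ to $\delta$ or below has a site within angle $C\delta$ of the current point. For each layer this has probability at most $C\delta^k$. ∎

### 5.2. Patterns on Small Sets

A layer *splits* $B$ if its set of off neurons is not the same for all inputs in $B$.

**Lemma 4.** *Let $B$ be admissible, of dimension $j$ and diameter $D$. The probability that one of the first $L$ layers splits $B$ is at most $CD/r_L$. Moreover,*
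$$\big(\mathbb EN_L(B)^3\big)^{1/3}\le C(1+D/r_L)^j.\tag{8}$$

*Proof.* A segment in $B$ is a finite union of intervals of constant pattern. On each interval, $G_\ell$ is either the identity or takes values in one tangent hyperplane. By Lemma 1(ii) and continuity, $\theta\circ G_\ell$ is $C$-Lipschitz on $B$, uniformly in $\ell$. The direction $G_\ell/|G_\ell|$ is also $C$-Lipschitz.

Write $r=r_L$ and $D=\eta r$, and suppose first that $\eta\le1$. Follow one point $s_0\in B$, with angles $\theta_\ell$. If layer $\ell+1$ splits $B$, one of its sites satisfies
$$\big|\angle(u,G_\ell(s_0))-\theta_\ell\big|\le C\eta r .$$
Given $\mathcal F_\ell$, this has probability at most $p_\ell=C\eta r(\theta_\ell^{k-1}+r^{k-1})$. Put
$$\Sigma=\sum_{\ell<L}p_\ell\le C\eta\Big(1+r\sum_{\ell<L}\theta_\ell^{k-1}\Big).$$
By Lemma 3(ii), the number $Z$ of splitting layers has $\mathbb EZ\le\mathbb E\Sigma\le C\eta$. This proves the first claim, which is trivial when $\eta>1$.

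Clearly $N_L(B)\le2^{nZ}$. Let $\lambda=2^{3n}$. Conditioning layer by layer gives $\mathbb E[\lambda^{2Z}e^{-\lambda^2\Sigma}]\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb EN_L(B)^3\le\mathbb E\lambda^Z\le\big(\mathbb Ee^{\lambda^2\Sigma}\big)^{1/2}.$$
By Lemma 3(ii), the right side is bounded when $\eta$ is at most a small constant $\eta_0$.

A general $B$ is covered by $C(1+D/r)^j$ convex subsets of diameter at most $\eta_0r$. Minkowski's inequality gives (8). ∎

Thus a set of diameter $r_L$ carries a bounded number of patterns on average, although it passes through $L$ layers. The next result identifies the law of that number.

### 5.3. The Local Limit

**Proposition 2.** *Fix $K\ge1$ and $1\le j\le k$. For each $L$, let $B_1,B_2$ be $j$-dimensional cubes of side $Kr_L$ in a common tangent hyperplane, with vertices $s_1,s_2$ satisfying $\theta(s_i)\le\rho$. Suppose that, as $L\to\infty$,*
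$$\rho\to0,\qquad\frac{\theta(s_i)}{r_L}\to\infty,\qquad\frac{|s_1-s_2|}{r_L+\rho^2}\to\infty .$$
*Then $(N_L(B_1),N_L(B_2))$ converges in law to two independent copies of $M_j(K)$, and $\mathbb P(N_L(B_i)\neq N_L^\circ(B_i))\to0$. For a single cube, the last hypothesis is not needed.*

*Proof.* Write $r=r_L$. Fix $\varepsilon\in(0,\frac12)$ and put $\tau=\lfloor\varepsilon L\rfloor$. Constants in $O(\cdot)$ may depend on $\varepsilon$ and $K$.

*Step 1: the first $\tau$ layers move each cube almost rigidly.* Let $\mathcal E$ be the event that, for both cubes and their chosen vertices, none of the first $\tau$ layers splits the cube and
$$\varepsilon^{-1/(2k)}r\le\theta_\tau\le\varepsilon^{-2/k}r,\qquad\sum_{\ell<\tau}\theta_\ell^2I_\ell\le\rho .$$
Since $r_\tau\sim\varepsilon^{-1/k}r$, Lemmas 3 and 4 give $\limsup_L\mathbb P(\mathcal E^c)\le C_K\varepsilon^{1/(2k)}$.

Work on $\mathcal E$, and let $B$ be one of the cubes. For $\ell\le\tau$ we have $\theta_\ell\ge r$, so $\theta=O(\theta_\ell)$ throughout $G_\ell(B)$. Layer $\ell+1\le\tau$ either fixes this image or sends it by (5) from some $H_v$ into some $H_{v'}$, where $\angle(v,v')\le2\theta_\ell$. In the second case, its derivative on $v^\perp$ is
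$$e\mapsto\frac{P_{v'}e}{1+h/n}-\frac{\langle v',e\rangle\,P_{v'}s}{n(1+h/n)^2}.$$
Here $h=O(\theta_\ell^2)$, $|P_{v'}s|=O(\theta_\ell)$ and $|\langle v',e\rangle|\le2\theta_\ell|e|$. The singular values of $P_{v'}$ on $v^\perp$ lie in $[\langle v,v'\rangle,1]$. So the derivative is within $O(\theta_\ell^2)$ of an isometry that does not depend on the point.

Multiplying these derivatives, the derivative of $G_\tau$ on $B$ is within $O(\rho)$ of a fixed isometry. Parametrize $B$ by $x\in Q$, scaling lengths by $r$, with $x=0$ at the chosen vertex. Let $H_{v_0}$ be the hyperplane reached after layer $\tau$. There are then a linear isometry $\mathcal R:\mathbb R^k\to v_0^\perp$ and a point $q\in\mathbb R^k$ such that $x$ is sent to
$$v_0+r\,\mathcal R(x-q)+o(r),\qquad\text{uniformly on }Q.$$
We may take this to be exact at $x=0$. Then $r|q|=\tan\theta_\tau$, so $\varepsilon^{-1/(2k)}\le|q|\le2\varepsilon^{-2/k}$. In the chart
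$$\psi(s)=q+r^{-1}\mathcal R^{-1}P_{v_0}s,$$
the image of $x$ has coordinate $x+o(1)$, and $v_0$ has coordinate $q$.

*Step 2: the remaining sites become Poisson.* Condition on $\mathcal F_\tau$. Take any sequence of outcomes in $\mathcal E$, and pass to a subsequence on which $q$ converges for both cubes.

Every layer fixes $v_0$. By Lemma 1, all later images of $B$ stay within $O(r)$ of $v_0$ and have $\theta=O(r)$. Hence a later site can be off only if it lies in the cap $\Gamma$ about $v_0$ given by $|\psi-q|\le b$, for a suitable constant $b$. We also take $b\ge2(|q|+\operatorname{diam}Q)$. Then the same ball contains all records for $Q$ in the Poisson model started from $q$.

The point $s_i/|s_i|$ is fixed by all layers and lies within $O(\rho^2)$ of $s_i$. Lemma 1(ii) therefore puts the cap of $B_i$ within $O(r+\rho^2)$ of $s_i$. So for large $L$ the two caps are disjoint. Their union has diameter $o(1)$, so it contains at most one site of any layer.

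The layers are independent, each site is uniform, and $nLr^k=\omega$. Assign a site of layer $\ell$ the time $(\ell-\tau)/L$. By the Poisson limit theorem, the sites in the two caps, read in their charts, converge to independent unit Poisson processes with time horizon $1-\varepsilon$. By Skorokhod's representation theorem we may assume almost sure convergence. For one cube, call the limit points $p_1,\dots,p_m$ in order of time, and put $p_0=q$.

*Step 3: the patterns converge.* For $\sigma\subset\{1,\dots,m\}$, let $\iota(i)$ be the largest element of $\sigma\cup\{0\}$ below $i$. Define the affine functions
$$g_i^\sigma(x)=|x-p_{\iota(i)}|^2-|x-p_i|^2.$$
Let $Y_\sigma\subset Q$ be the polytope on which $g_i^\sigma\ge0$ for $i\in\sigma$ and $g_i^\sigma\le0$ for $i\notin\sigma$.

Almost surely, each $Y_\sigma$ is either empty or contains a relatively open set on which all these inequalities are strict. To see this, add the inequalities one at a time. Given the earlier points, the hyperplane $\{g_i^\sigma=0\}$ almost surely avoids the vertices of the current polytope. So the new half-space either misses that polytope or contains one of its vertices strictly.

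All relevant sites and network states have $v_0$-component $1+O(r^2)$. Their squared distances are therefore $r^2$ times their squared distances in the chart, up to $O(r^4)$. By (5), each off neuron moves a state by $O(r^2)$, so the chart coordinate of the state remains $x+o(1)$.

Suppose that the first $i-1$ of these neurons follow $\sigma$ at $x$. By (3), the site $v_i$ of the next one and the current state $s$ satisfy
$$\langle v_i,s\rangle-1=\tfrac12r^2\big(g_i^\sigma(x)+o(1)\big),$$
uniformly in $x$. If $Y_\sigma$ is empty, compactness of $Q$ shows that $\sigma$ is not attained for large $L$. Otherwise, induction on $i$ shows that $\sigma$ is attained on a relatively open set for large $L$. The same dichotomy decides whether $\sigma$ occurs as a record set in the Poisson model. Hence, eventually,
$$N_L(B)=N_L^\circ(B)=M_j(K;q,1-\varepsilon).$$

*Step 4: conclusion.* The sequence of outcomes in Step 2 was arbitrary. So the total variation distance from the claimed limit has limit superior at most
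$$C_K\varepsilon^{1/(2k)}+2\sup_{|q|\ge\varepsilon^{-1/(2k)}}\mathbb P\big(M_j(K;q,1-\varepsilon)\ne M_j(K)\big).$$
The first term also bounds $\limsup_L\mathbb P(N_L(B_i)\ne N^\circ_L(B_i))$. Let $\varepsilon\to0$ and apply Lemma 2. ∎

By (8), means and covariances also converge in Proposition 2. Together with Lemma 2, this gives
$$cK^j\le\mathbb EM_j(K)\le CK^j,\qquad0<\kappa_k<\infty.\tag{9}$$

**Proposition 3.** *Suppose that $\rho\to0$ and $\rho/r_L\to\infty$. Uniformly over $k$-dimensional convex sets $A\subset H_u\cap\{|s-u|\le\rho\}$,*
$$\mathbb E\big|N_L(A)-\kappa_k\operatorname{vol}(A)\,r_L^{-k}\big|=o\big((\rho/r_L)^k\big).$$
*The same holds for $N_L^\circ(A)$.*

*Proof.* Put $r=r_L$ and $\beta=(\rho/r)^k$. Tile $H_u$ by cubes of side $Kr$, and let $\mathcal I$ be the set of cubes contained in $A$. By convexity, only $o(\beta)$ other cubes meet $A$, and $|\mathcal I|=\operatorname{vol}(A)(Kr)^{-k}+o(\beta)$.

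Pattern sets are convex. So within $H_u$, a pattern attained in a cube but not on its boundary is confined to that cube. Hence
$$\sum_{B\in\mathcal I}\big(N_L^\circ(B)-N_L(\partial B)\big)\le N_L^\circ(A)\le N_L(A)\le\sum_{B\cap A\ne\emptyset}N_L(B).\tag{10}$$
Applying (8) to the facets gives $\mathbb EN_L(\partial B)\le CK^{k-1}$.

Choose one vertex in each cube. All but $o(\beta)$ cubes of $\mathcal I$ have their vertex at distance at least $\sqrt{\rho r}$ from $u$. All but $o(\beta^2)$ pairs have vertices at least $\sqrt{\rho(r+\rho^2)}$ apart. Every sequence of such cubes or pairs satisfies the hypotheses of Proposition 2.

Uniformly over them, therefore, $\mathbb EN_L(B)\to\mathbb EM_k(K)$, $\mathbb E|N_L(B)-N_L^\circ(B)|\to0$, and covariances tend to $0$. The exceptional cubes and pairs are controlled by (8). So the sums over $\mathcal I$ of $N_L(B)$ and of $N_L^\circ(B)$ both equal $|\mathcal I|\,\mathbb EM_k(K)+o(\beta)$ in mean.

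By (10), the error in the statement, divided by $\beta$, has limit superior at most
$$C\big|K^{-k}\mathbb EM_k(K)-\kappa_k\big|+C/K.$$
Let $K\to\infty$. ∎

### 5.4. Growth of the Number of Regions

**Theorem 1.** *For every $n\ge3$,*
$$\lim_{L\to\infty}\ \mathbb E\left|\frac{R_L}{L\log L}-n\kappa_{n-2}\right|=0 .$$

*Proof.* Let $R_{L,t}$ count the regions whose first off neuron is in layer $t$. Then $R_L=1+\sum_{t=1}^LR_{L,t}$. For $x\in S$, put $d_t(x)=\min_a\angle(x,u_{t,a})$ and
$$V_t=\{x\in S:d_t(x)<d_\ell(x)\text{ for all }\ell<t\}.$$
We compare $R_{L,t}$ with the area of $V_t$ through
$$\Delta_t=R_{L,t}-n\kappa_kL\operatorname{area}(V_t)/\omega .$$

*Step 1: the total area.* For fixed $x$, the $d_t(x)$ are independent with a common continuous law. By Rényi's record theorem [15], the events $\{x\in V_t\}$ are independent and have probabilities $1/t$. The number of them with $t\le L$ thus has mean $\log L+O(1)$ and variance at most $\log L+1$. Integrating over $x$,
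$$\mathbb E\operatorname{area}(V_t)=\frac\omega t,\qquad\mathbb E\Big|\frac1\omega\sum_{t\le L}\operatorname{area}(V_t)-\log L\Big|=O(\sqrt{\log L}).\tag{11}$$
It remains to show that $\sum_t\mathbb E|\Delta_t|=o(L\log L)$.

*Step 2: a bound for every $t$.* For $t\ge2$, the inputs with no off neuron before layer $t$ correspond to the open convex set
$$\Omega_t=\{s:\langle u_{\ell,a},s\rangle<1\text{ for all }\ell<t\text{ and all }a\}.$$
This set contains the open unit ball, lies in $\{|s|\le n-1\}$, and is fixed pointwise by $G_{t-1}$. Let $\Theta_t$ be the supremum of $\theta(s)$ over those $s\in\Omega_t$ at which a neuron of layer $t$ is off. We claim that
$$\mathbb P(\Theta_t>\delta)\le Ce^{-ct\delta^k}.\tag{12}$$

If $\Theta_t>\delta$, then a closed cap of radius greater than $\delta$ contains some $u_{t,a}$ and no earlier site. It contains a cap of radius $\delta$ that still contains $u_{t,a}$. Condition on layer $t$, and choose a $\delta/2$-net of at most $C$ points in the $\delta$-neighbourhood of its sites. One of the caps of radius $\delta/2$ about the net points must avoid the independent sites $u_{1,1},\dots,u_{t-1,1}$. This proves (12).

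Fix a nonempty set of off neurons in layer $t$, containing $a$. The layer sends the corresponding points of $\Omega_t$ into the ball of radius $\tan\Theta_t\le C\Theta_t$ about $u_{t,a}$ in $H_{u_{t,a}}$. By (8), applied to the later layers,
$$\mathbb E[R_{L,t}\mid\mathcal F_t]\le C(1+L\Theta_t^k).\tag{13}$$
For $t=1$, the output of the layer is either zero or represented in one of the sets $H_{u_{1,a}}\cap\{|s|\le n-1\}$. So (8) gives $\mathbb ER_{L,1}\le CL$. Combining this with (11), (12) and (13),
$$\mathbb E|\Delta_t|\le CL/t\qquad(1\le t\le L).\tag{14}$$

*Step 3: the sheets.* For $t\ge2$, put $A_{t,a}=\Omega_t\cap H_{u_{t,a}}$. The radial projection of $A_{t,a}$ onto $S$ consists of the points at angle less than $\pi/2$ from $u_{t,a}$ that are closer to it than to every earlier site. Since $d_t<\pi/2$ everywhere, $V_t$ is the union of these projections. In particular,
$$\operatorname{area}(V_t)\le C\Theta_t^k.\tag{15}$$

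Suppose that $\Theta_t\le\pi/4$. Then the projections are disjoint, and
$$\operatorname{area}(V_t)=(1+O(\Theta_t^2))\sum_a\operatorname{vol}(A_{t,a}).\tag{16}$$
Let $u=u_{t,a}$ be off at $s\in\Omega_t$. It is the only off site of the layer, so $T_t(s)$ lies on the segment from $s$ to $-(n-1)u$. Since $|P_us|\le\tan\Theta_t\le1$, this segment crosses $u^\perp$ inside the open unit ball, hence inside $\Omega_t$. The point $T_t(s)$ lies between $s$ and that crossing, so $T_t(s)\in A_{t,a}$.

Also, $T_t$ fixes $A_{t,a}$. Thus it maps the full-dimensional convex set $\Omega_t\cap\{\langle u,s\rangle\ge1\}$ continuously onto $A_{t,a}$. Counting patterns in layers $t+1,\dots,L$,
$$\sum_aN^\circ_{L-t}(A_{t,a})\le R_{L,t}\le\sum_aN_{L-t}(A_{t,a}).\tag{17}$$

*Step 4: summation.* Let $\log L\le t\le L/\log L$, and fix $\lambda>1$. On the event $\mathcal G=\{\Theta_t\le\lambda t^{-1/k}\}$, apply Proposition 3 conditionally on $\mathcal F_t$, with $\rho=2\lambda t^{-1/k}$ and depth $L-t$. Its hypotheses hold uniformly in this range of $t$, and $r_{L-t}^{-k}=(1+o(1))\,nL/\omega$. By (16) and (17),
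$$\mathbb E[|\Delta_t|;\mathcal G]=o(L/t).$$
By (12), (13) and (15), we also have $\mathbb E[|\Delta_t|;\mathcal G^c]\le Ce^{-c\lambda^k}L/t$.

Since $\lambda$ is arbitrary, these values of $t$ contribute $o(L\log L)$ in total. By (14), the remaining values contribute $O(L\log\log L)$. ∎

The proof shows where the regions come from. The inputs first rectified at layer $t$ are flattened onto sheets covering a fraction of about $1/t$ of the sphere. Later layers cut these sheets at the density of the overlay, and the harmonic sum gives the logarithm.

### 5.5. Low-Dimensional Sets of Inputs

For an input with coordinate mean $\mu>0$ and coordinate standard deviation $\sigma$, put $\alpha=\mu/\sigma$. This is the empirical form of the rectification parameter of [1], and $|s|=\sqrt{n-1}/\alpha$. By (2), an input with $\alpha>\sqrt{n-1}$ never switches a neuron off. Below this threshold, the count follows a power law.

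**Theorem 2.** *Let $X$ be a compact convex set of inputs of dimension $j$, where $1\le j\le n-2$. Suppose that $\mu$ is a positive constant on $X$ and that $\alpha<\sqrt{n-1}$ on $X$. Then, identifying $X$ with its image in $E$, for all $L\ge1$,*
$$c_X\,L^{j/(n-2)}\le\mathbb EN^\circ_L(X)\le\mathbb EN_L(X)\le C_X\,L^{j/(n-2)}.$$

*Proof.* The set $X$ is compact and disjoint from the closed unit ball, so it is admissible for some $\Lambda$. The upper bound is (8).

For the lower bound, consider $j$-dimensional cubes $B$ of side $Kr_L$ in tangent hyperplanes. By (8) and (9), we can fix $K$ so large that $\mathbb EM_j(K)$ exceeds the bound $CK^{j-1}$ on $\mathbb EN_L(\partial B)$ by at least $2$. By Proposition 2, there is then $\gamma>0$ such that
$$\mathbb E\big[N_L^\circ(B)-N_L(\partial B)\big]\ge1\qquad\text{whenever }r_L/\gamma\le\theta\le\gamma\text{ on }B.$$

Take $s_0$ in the relative interior of $X$, and put $u=u_{1,1}$. With positive probability,
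$$0<\angle(u,s_0)<\min(\theta(s_0),\gamma)/(2\Lambda)$$
and $-(n-1)u$ lies outside the affine hull of $X$. On this event, $u$ is the only off site of the first layer near $s_0$, and the central projection (5) is injective on a neighbourhood of $s_0$ in $X$. By (6), the image contains a $j$-dimensional ball on which $\theta$ stays in a compact subinterval of $(0,\gamma)$.

For large $L$, this ball contains at least a constant multiple of $L^{j/k}$ disjoint cubes as above, taken for depth $L-1$. The first inequality of (10) holds in dimension $j$ as well. It gives $\liminf_LL^{-j/k}\,\mathbb E[N_L^\circ(X)\mid\mathcal F_1]>0$ on the event. Fatou's lemma and $N_L^\circ(X)\ge1$ complete the proof. ∎

In particular, a segment meets on the order of $L^{1/(n-2)}$ pieces. This is proportional to the number of neurons only when $n=3$.

## 6. Explicit Constants

**Theorem 3.** *We have $\kappa_1=2$ and $\kappa_2=22$. Hence $R_L/(L\log L)$ converges in mean to $6$ at width three and to $88$ at width four.*

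*Proof.* A point $(p,t)$ is a record exactly on its Voronoi cell among the points present at time $t$. The set of $x$ with a given record set is convex, because each status is a comparison with the latest earlier record. So $M_k(K)$ counts the cells cut out of $Q$ by the boundaries of these Voronoi cells.

For $k=1$, each Poisson point contributes two endpoints, and all endpoints are almost surely distinct. Hence $\kappa_1=2$.

For $k=2$, the boundaries form a planar graph with two kinds of vertices. The first kind is a corner of a newly inserted cell, which lies in the interior of an older edge. The second kind is a crossing of two edges. Almost surely, both kinds have degree four. By (9) with $j=1$, the boundary of $Q$ has $O(K)$ expected crossings. Euler's formula then shows that $\kappa_2$ equals the intensity of vertices.

The typical planar Poisson–Voronoi cell has six corners on average [14]. So vertices of the first kind have intensity $6$.

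A vertex $x$ of the second kind is determined by four points $x+\rho_ie_i$ and $x+\rho_ie_i'$, for $i=1,2$, with unit vectors $e_i,e_i'$ and radii $\rho_2<\rho_1$. Their times satisfy $t_1<t_1'<t_2<t_2'$. The open disc of radius $\rho_i$ about $x$ must be empty before time $t_i'$. With $a=t_1'$ and $b=t_2'-t_1'$, this has probability $e^{-\pi a\rho_1^2-\pi b\rho_2^2}$. Integrating over $t_1$ and $t_2$ gives a factor $ab$.

The change of variables from the four points to $x$, the two radii and the four angles has Jacobian
$$\rho_1^2\rho_2^2\,\big|\det(e_1-e_1',\,e_2-e_2')\big|.$$
A random chord of the unit circle has mean length $4/\pi$ and an independent uniform direction. So the angular integral is $(2\pi)^4(4/\pi)^2(2/\pi)=512\pi$.

The remaining integrand is symmetric under $(\rho_1,a)\leftrightarrow(\rho_2,b)$, so the restriction $\rho_2<\rho_1$ contributes a factor $\frac12$. Also, $\int_0^\infty\rho^2e^{-\pi a\rho^2}d\rho=1/(4\pi a^{3/2})$. By the multivariate Mecke formula [14], the intensity of crossings is
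$$512\pi\cdot\frac12\cdot\frac1{16\pi^2}\iint_{a,b>0,\ a+b<1}\frac{da\,db}{\sqrt{ab}}=\frac{16}{\pi}\cdot\pi=16 .$$
Therefore $\kappa_2=6+16=22$. ∎

## 7. Conclusion

A network with the Stiefel initialization keeps creating linear regions as its depth grows. At every width $n\ge3$, their number is asymptotic to $n\kappa_{n-2}L\log L$, and the constant comes from an overlay of Poisson–Voronoi diagrams. The alignment that keeps the signal alive makes every neuron's hyperplane tangent to one cone. As a result, the count stays far below the order $L^{n-1}$ of a generic arrangement with as many hyperplanes.

These results concern initialization at fixed width. The small parameter is $L^{-1/(n-2)}$, so they do not give numerical predictions for wide networks of moderate depth. A closed form for $\kappa_k$ with $k\ge3$, the fluctuations of $R_L$, and the effect of training are not determined here.
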